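# The Price of Conditioning an Affine-Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine-trees, introduced by Ha and Haddawy, represent the sets of probability distributions that arise when abstract plans are projected. We ask how large such a tree must become when the planner makes an observation. We exhibit a single affine-star with $n+2$ branches, and an event of probability at least $1/2$, whose exact posterior needs $2^{n-O(\log^2 n)}$ branches. The bound holds at any depth, with arbitrary real intervals, and even if subtrees are shared. Listing the extreme points is therefore nearly optimal. We then show that the cost is due to exactness alone. If subtrees may be shared, every posterior of a rational affine-tree has a sound approximation with error $\varepsilon$ whose size is $\log(1/\varepsilon)$ times a polynomial in the encoding length, however unlikely the observation. The lower-bound method also shows that an input-convex neural network needs $\Omega(2^n/n^2)$ neurons to optimize exactly over certain polytopes with only $2n$ facets. This is tight up to a factor $O(n^2)$.

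## 1 INTRODUCTION

A planner that reasons with abstract actions knows only that the true distribution lies in some set. It needs a representation of such sets that stays manageable both when it acts and when it observes.

Ha and Haddawy [8] address acting. Their *affine-trees* have intervals on the branches and states at the leaves, and they include belief functions as a special case. An action is projected by growing the tree at its leaves. Observations are not treated.

Belief functions are known to lose information under Bayesian conditioning, because the set of posteriors need not be the set described by any belief function [11]. Affine-trees escape this defect, since every polytope of distributions has an affine-tree that lists its extreme points. That list, however, can be exponentially long. The question that matters to a planner is whether a *small* affine-tree always has a *small* posterior tree.

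We show that it does not, and we show how to avoid the cost.

- For an explicit star with $n+2$ branches, every exact representation of the posterior has at least $(4/3)^{n/4}$ branches (Theorem 1).
- If the parameters of the star are generic, as random rationals with $O(n^2)$ bits are with high probability, the bound rises to $2^{n-O(\log^2 n)}$. The list of extreme points takes at most $(n+2)2^n$ branches (Theorem 2).
- For every rational prior, a sound $\varepsilon$-approximation of the posterior, with shared subtrees, can be built in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 3).

Section 2 gives the definitions and the lemmas behind the lower bounds, which are proved in Section 3. Section 4 presents two conditioning rules. Section 5 applies the method to neural networks, and Section 6 discusses related work.

**Terminology and Notation.** The state space $\Omega$ is finite, and a state is identified with the distribution concentrated on it. A *world* is a set of distributions, and $\mathbf{CH}$ denotes the convex hull. For $B\subseteq\Omega$, the vector $P_B$ agrees with $P$ on $B$ and is zero elsewhere. The *posterior* of a world $w$ is
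$$w|B=\{P_B/P(B): P\in w,\ P(B)>0\},$$
and is always assumed nonempty. Bayes' rule gives $\mathbf{CH}(w)|B=\mathbf{CH}(w|B)$. The dimension of a set is that of its affine hull, with $\dim\emptyset=-1$. Logarithms are binary, and $n\ge2$.

## 2 AFFINE-GRAPHS AND THEIR POSTERIORS

### 2.1 BASIC DEFINITIONS

**Definition 1 (Affine-Graphs)** *An affine-graph is a finite rooted directed acyclic graph whose leaves are labeled with states. The branches leaving an internal node carry intervals $[l_j,u_j]\subseteq[0,1]$ with $\sum l_j\le1\le\sum u_j$. A weight vector $q$ is admissible if $l_j\le q_j\le u_j$ and $\sum q_j=1$. A leaf represents its state. An internal node whose children represent $w_1,\dots,w_m$ represents*
$$\Big\{\sum_j q_jP_j : q\text{ admissible},\ P_j\in w_j\Big\}.$$
*The graph represents the world of its root. Its size is its number of branches.*

The standard affine-trees of [8] are the affine-graphs that are trees, and an *affine-star* is a tree of depth one. By induction, every node represents a polytope. Open intervals are also allowed in [8]. Closing the intervals replaces a world by its closure, so allowing them would not affect our lower bounds.

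**Definition 2 (Sound Approximation)** *A world $w'$ is a sound $\varepsilon$-approximation of $w|B$ if*
$$w|B\ \subseteq\ w'\ \subseteq\ (1-\varepsilon)(w|B)+\varepsilon\,\mathbf{CH}(B).$$

For every utility function with values in $[0,1]$, the expected utility interval of such a $w'$ contains the true interval and exceeds it by at most $\varepsilon$ at each end.

**Example 1.** Let $B=\{0,1,\dots,n\}$ and $\Omega=B\cup\{\bot\}$. Take positive numbers $\delta_1,\dots,\delta_n$ and put $D=1+\sum\delta_i$. The star $w_\delta$ has the interval $[1/D,1/D]$ on state $0$, the interval $[0,\delta_i/D]$ on state $i$, and $[0,1]$ on $\bot$. It is also the belief function with mass $1/D$ on $\{0\}$ and $\delta_i/D$ on $\{i,\bot\}$. If $\sum\delta_i\le1$, every member gives $B$ probability at least $1/2$. The posterior is
$$\Pi_\delta=w_\delta|B=\{P\in\mathbf{CH}(B): P(i)\le\delta_iP(0)\text{ for }1\le i\le n\}.$$
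This is a projective image of a cube. For $S\in\{0,1\}^n$, put $s(S)=1+\sum\delta_iS_i$. The extreme points of $\Pi_\delta$ are the distributions $P_S$ with $P_S(0)=1/s(S)$ and $P_S(i)=\delta_iS_i/s(S)$. Listing them gives a tree of depth two and size at most $(n+2)2^n$.

### 2.2 LEMMAS

Fix an affine-graph representing $\Pi_\delta$. We may assume that its leaves lie in $B$, because relabeling $\bot$ as $0$ does not change the world of the root.

We examine each node through $2n$ linear functionals, called *tests*:
$$F_{i,0}(P)=-P(i),\qquad F_{i,1}(P)=P(i)-\delta_iP(0).$$
A point $S\in\{0,1\}^n$ *selects* the $n$ tests $F_{i,S_i}$. A *profile* $b$ assigns a real number to each test. The coordinatewise maximum of two profiles is written $b\vee b'$. Put
$$\ell_b(S)=1+\sum_i(1-S_i)\,b(F_{i,0})-\sum_iS_i\,b(F_{i,1}),\qquad t_b(S)=\frac{\ell_b(S)}{s(S)}.$$
Three facts will be used throughout.

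- If $F(P)=b(F)$ for all tests selected by $S$, then $P(0)=t_b(S)$. This follows from $\sum_{i\in B}P(i)=1$.
- The value $t_b(S)$ depends only on the values of $b$ on the selected tests.
- Each level set of $t_b$ is the intersection of $\{0,1\}^n$ with an affine subspace.

A value of $t_b$ is *repeated* if it is taken at two or more points of $\{0,1\}^n$.

The profile $c_v$ of a node $v$ records the maximum of each test over the world of $v$. We write $t_v$ for $t_{c_v}$. The node is *tight at* $S$ if a single member of its world maximizes all the tests selected by $S$. A leaf is tight everywhere, and its function $t_v$ is constant. The root is also tight everywhere, as witnessed by $P_S$, and its function is $1/s(S)$.

**Lemma 1 (Tightness Lemma)** *For each internal node $v$ there is a profile $\lambda$ with the following property. Whenever $v$ is tight at $S$, there is an admissible $q=q(S)$ such that:*

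*(a) every child $j$ with $q_j>0$ is tight at $S$, and $t_v(S)=\sum_jq_jt_j(S)$;*

*(b) for each test $F$ selected by $S$, we have $q_j=u_j$ if $c_j(F)>\lambda(F)$, and $q_j=l_j$ if $c_j(F)<\lambda(F)$.*

*Proof:* The number $c_v(F)$ is the maximum of $\sum q_jc_j(F)$ over admissible $q$. Let $\lambda(F)$ be an optimal multiplier for the constraint $\sum q_j=1$ in this linear program. If $P=\sum q_jP_j$ witnesses tightness, then for every selected $F$,
$$c_v(F)=\sum q_jF(P_j)\le\sum q_jc_j(F)\le c_v(F).$$
Equality in the first inequality shows that $P_j$ witnesses tightness whenever $q_j>0$. Evaluating $P$ at state $0$ completes (a). Equality in the second gives (b) by complementary slackness. □

**Lemma 2 (Exchange Lemma)** *If $q,q'$ are admissible and $\sum q_j\tau_j\ne\sum q'_j\tau_j$, then there are $j,k$ with $q_j>q'_j$, $q_k<q'_k$ and $\tau_j\ne\tau_k$.*

*Proof:* The vector $q-q'$ is nonzero and sums to zero, so it has entries of both signs. If no such pair existed, $\tau$ would be constant on its support, and the two sums would agree. □

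The sharp bound needs a notion of general position. Write $\hat S=(1,S)\in\mathbb R^{n+1}$, and regard $s$ and $\ell_b$ as linear forms on $\mathbb R^{n+1}$. For a variable linear form $h$, put
$$z_{S,T}(h)=h(\hat S)\,\hat T-h(\hat T)\,\hat S .$$

**Definition 3 (Generic Parameters)** *Let $Z(h)$ be the matrix whose columns are all the vectors $z_{S,T}(h)$. We call $\delta$ generic if every minor of $Z(h)$ that vanishes at $h=s$ vanishes identically.*

The first row of $Z$ shows that a generic $\delta$ has distinct subset sums. There are at most $2^{(2n+1)(n+1)}$ minors, each homogeneous of degree at most $n+1$. Let $N=2^{8n^2}$, and draw the $\delta_i$ independently and uniformly from $\{k/(nN):1\le k\le N\}$. Then $\sum\delta_i\le1$, and by the Schwartz–Zippel lemma $\delta$ is generic with probability at least $1-2^{-n^2}$.

The next lemma is closely related to Lovász's theorem on generic hyperplane sections of flats [13]. We give a direct proof.

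**Lemma 3 (Independence Lemma)** *Let $\delta$ be generic. If $t_b$ is not constant on $U\subseteq\{0,1\}^n$, and its level sets in $U$ are $U_1,\dots,U_r$, then*
$$\sum_k\dim U_k\le\dim U-1.$$

*Proof:* Write $\ell=\ell_b$. In each level set choose an affine basis $S_0,\dots,S_d$, and form the $d$ linearly independent vectors $z_{S_0,S_i}(s)$. All these vectors lie in the span of $\{\hat S:S\in U\}$ and are annihilated by both $s$ and $\ell$. The two forms are independent on that span, because $t_b$ is not constant. So the vectors lie in a space of dimension $\dim U-1$, and it suffices to prove that they are jointly independent.

Suppose not, and let $z_1,\dots,z_p$ be a minimal dependent subfamily. It involves at least two level sets. Let $\tau_i$ be the value of $t_b$ on the level set from which $z_i$ comes.

By genericity, $z_1(h),\dots,z_p(h)$ have rank exactly $p-1$ for all $h$ near $s$. Cramer's rule gives a nontrivial relation $\sum\gamma_i(h)z_i(h)=0$ with smooth coefficients. Differentiate it at $s$ in an arbitrary direction $g$, and apply $\ell$. Since $z_i$ is linear in $h$ and $\ell(z_i(s))=0$, we obtain
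$$\sum_i\gamma_i(s)\,\ell(z_i(g))=0.$$
If $z_i=z_{S,T}$, then
$$\ell(z_i(g))=\tau_i\big(g(\hat S)s(\hat T)-g(\hat T)s(\hat S)\big)=-\tau_i\,g(z_i(s)).$$
As $g$ is arbitrary, $\sum\gamma_i(s)\tau_iz_i(s)=0$. A minimal dependent family has only one relation up to scale, and its coefficients are all nonzero. Hence all the $\tau_i$ are equal, a contradiction. □

**Lemma 4 (Joint Values Lemma)** *Let $\delta$ be generic.*

*(a) Every $t_b$ has at most $n$ repeated values.*

*(b) If each of $t_{b_1},\dots,t_{b_k}$ takes at most $R$ values on $X\subseteq\{0,1\}^n$, then the vector $(t_{b_1},\dots,t_{b_k})$ takes at most $nR$ values on $X$, regardless of $k$.*

*Proof:* Part (a) follows from Lemma 3 with $U=\{0,1\}^n$. For (b), start from the partition $\{X\}$. While some $t_{b_i}$ is not constant on some part, split that part into its level sets. Each split lowers the sum of the dimensions of the parts, so there are at most $n$ splits. Each adds at most $R-1$ parts. □

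## 3 EXACT CONDITIONING

### 3.1 AN EXPLICIT PRIOR

**Theorem 1 (Explicit Lower Bound)** *If $\delta$ has distinct subset sums, for example if $\delta_i=2^{-i}$, then every affine-graph representing $\Pi_\delta$ has size at least $(4/3)^{n/4}$.*

*Proof:* We first show that two different level sets $U,U'$ of one function $t_b$ satisfy $|U||U'|\le3^n$. Let their values be $\tau\ne\tau'$. Suppose $S+S'=T+T'$ with $S,T\in U$ and $S',T'\in U'$. The vector $\hat S-\hat T=\hat T'-\hat S'$ is annihilated by both $\ell_b-\tau s$ and $\ell_b-\tau's$, and hence by $s$. Thus $S=T$. So addition maps $U\times U'$ injectively into $\{0,1,2\}^n$.

Now process the nodes from the leaves upward, deleting points of $\{0,1\}^n$. We maintain the following invariant: for each processed node $v$, the function $t_v$ has a single value $\tau_v$ on the surviving points at which $v$ is tight, if there are any. Leaves require no deletion.

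At an internal node $v$, consider each pair of children $j,k$ whose values $\tau_j,\tau_k$ are defined and different. Delete the smaller of the two sets $\{t_{c_j\vee c_k}=\tau_j\}$ and $\{t_{c_j\vee c_k}=\tau_k\}$. This removes at most $3^{n/2}$ points per pair.

Suppose that $v$ is tight at two survivors $S,T$ with $t_v(S)\ne t_v(T)$. Lemmas 1(a) and 2 give children with $q_j(S)>q_j(T)$, $q_k(S)<q_k(T)$ and $\tau_j\ne\tau_k$. Since $q_j(S)>l_j$ and $q_k(S)<u_k$, Lemma 1(b) gives $c_j\ge\lambda\ge c_k$ on the tests selected by $S$. Therefore $t_{c_j\vee c_k}(S)=\tau_j$. Symmetrically, $t_{c_j\vee c_k}(T)=\tau_k$. So one of the two points was deleted, and this contradiction proves the invariant.

The function of the root is injective, so at most one point survives. A graph of size $E$ has at most $E^2/2$ pairs of sibling branches. Hence $3^{n/2}E^2/2\ge2^n-1\ge2^{n-1}$, which gives the bound. □

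### 3.2 GENERIC PRIORS

Now let $\delta$ be generic. A node $v$ *isolates* $S$ if it is tight at $S$ and $t_v(S)$ is not a repeated value of $t_v$. The root isolates every point, and a leaf isolates none. We can therefore *charge* each point to an internal node that isolates it while none of its children does. Put
$$\eta=\frac1{4n^3(n+2)},\qquad K_n=2n^2+\eta^{-\lceil\log n\rceil}=2^{O(\log^2n)}.$$

**Lemma 5 (Charging Lemma)** *At most $mn+K_n$ points are charged to a node with $m$ branches.*

*Proof:* Let $v$ be the node, and fix $\lambda$ and the vectors $q(S)$ of Lemma 1. Let $M_j$ be the set of repeated values of $t_j$, so that $|M_j|\le n$. On the charged points $t_v$ is injective, and
$$q_j(S)>0\ \Longrightarrow\ t_j(S)\in M_j. \tag{1}$$

Call child $j$ *flexible* if $l_j<u_j$. Call it *high* on a test $F$ if $c_j(F)>\lambda(F)$, and *low* on $F$ if $c_j(F)<\lambda(F)$. By Lemma 1(b), at a charged point no flexible child is high on one selected test and low on another. We divide the charged points into three classes.

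**Class 1: $t_\lambda(S)$ is a repeated value of $t_\lambda$.** At every charged point,
$$t_v=\sum_jl_jt_j+\Big(1-\sum_jl_j\Big)t_\lambda+\sum_j(u_j-l_j)\,(t_{c_j\vee\lambda}-t_\lambda). \tag{2}$$
By Lemma 1(a), it suffices to check that $(q_j-l_j)(t_j-t_\lambda)=(u_j-l_j)(t_{c_j\vee\lambda}-t_\lambda)$ for flexible $j$. If $j$ is high on a selected test, then $q_j=u_j$, and $c_j\vee\lambda=c_j$ on all selected tests. Otherwise $c_j\vee\lambda=\lambda$ on the selected tests, and the right side is zero. The left side is then zero too, since either $q_j=l_j$ or $c_j=\lambda$ on all selected tests.

By (1) and the same case distinction, every function with a nonzero coefficient on the right of (2) takes at most $2n$ values on Class 1. By Lemma 4(b), $t_v$ takes at most $2n^2$ values there. So the class has at most $2n^2$ points.

**Class 2: $t_\lambda(S)$ is not repeated and lies in $\bigcup_jM_j$.** There are at most $mn$ such points.

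**Class 3: all remaining points.** Here
$$c_j=\lambda\text{ on all tests selected by }S\ \Longrightarrow\ t_j(S)\notin M_j\text{ and }q_j(S)=0. \tag{3}$$

*Claim. Every subset $X$ of Class 3 with $|X|>1/\eta$ has a subset of more than $\eta|X|$ points whose dimension is less than $\frac12\dim X$.*

If Class 3 had more than $\eta^{-\lceil\log n\rceil}$ points, then $\lceil\log n\rceil$ applications of the Claim would give a set of dimension zero with more than one point. So the Claim finishes the proof.

Suppose that the Claim fails for $X$. Call a subset of $X$ *large* if it has more than $\eta|X|$ points. By Lemma 3,
$$\text{every }t_b\text{ has at most one large level set in }X. \tag{4}$$
If $t_j$ has one, let $\tau_j$ be its value there. A large set has at least two points, so $\tau_j\in M_j$.

*Step 1: forming cells.* For each test $F$, let $X_F$ consist of the points of $X$ that select $F$. Let $J_F$ consist of the children with $l_j>0$, together with the flexible children that are high on $F$. These children have positive weight throughout $X_F$. Partition $X_F$ according to the vector $(t_j)_{j\in J_F}$, and call the parts *cells*. By (1) and Lemma 4(b), there are at most $n^2$ cells per test, and at most $2n^3$ in all.

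Let $X'$ be $X$ with all points of non-large cells removed. By (3) and Lemma 1(b), any child with $q_j(S)>0$ lies in $J_F$ for some $F$ selected by $S$. For $S\in X'$, the cell of $X_F$ containing $S$ is large. Hence
$$S\in X'\text{ and }q_j(S)>0\ \Longrightarrow\ \tau_j\text{ is defined and }t_j(S)=\tau_j. \tag{5}$$

*Step 2: trimming cells.* For each cell $G$ separately, start with $G^*=G\cap X'$. While some affine subspace $A$ makes $G^*\setminus A$ nonempty but not large, replace $G^*$ by $G^*\cap A$. The dimension drops each time, so this happens at most $n+1$ times.

Let $Y$ consist of the points of $X'$ that were trimmed from no cell. The two steps remove at most $2n^3(n+2)\eta|X|=|X|/2$ points, so $|Y|\ge2$. By the stopping rule, for every cell $G$ and affine subspace $A$,
$$S\in Y\cap G\text{ and }S\notin A\ \Longrightarrow\ G^*\setminus A\text{ is large}. \tag{6}$$

*Step 3: exchanging weight.* Take distinct $S,T\in Y$. Since $t_v(S)\ne t_v(T)$, statement (5) and Lemma 2 give flexible children $j,k$ with
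$$q_j(S)>q_j(T),\qquad q_k(S)<q_k(T),\qquad\tau_j\ne\tau_k.$$
We show that $t_{c_j\vee c_k}=\tau_j$ on a large set.

As $q_j(S)>l_j$, child $j$ is low on no test selected by $S$. By (3), it is high on some selected test $F$. Let $G$ be the cell of $X_F$ containing $S$. At every point of $G$ we have $t_j=\tau_j$, and $c_j\ge\lambda$ on the tests which that point selects. It remains to find a large subset of $G$ at whose points $c_k\le\lambda$ on the selected tests.

As $q_k(S)<u_k$, child $k$ is high on no test selected by $S$. There are two cases.

- *Child $k$ is low on a test $F'$ selected by $S$.* Let $A$ be the coordinate hyperplane containing the points that do not select $F'$. On $G^*\setminus A$ we have $q_k=l_k$.
- *We have $c_k=\lambda$ on all tests selected by $S$.* Then $t_k(S)\ne\tau_k$ by (3). Let $A=\{\ell_{c_k}=\tau_ks\}$. On $G^*\setminus A$ we have $q_k=0$ by (5).

In both cases $S\notin A$, so $G^*\setminus A$ is large by (6). At each of its points $q_k<u_k$, so $c_k\le\lambda$ on the selected tests, as required.

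Exchanging $(S,j)$ with $(T,k)$ shows that $t_{c_j\vee c_k}=\tau_k$ on a large set as well. This contradicts (4). □

**Theorem 2 (The Exact Conditioning Theorem)** *If $\delta$ is generic, the minimum size $E$ of an affine-graph representing $\Pi_\delta$ satisfies*
$$2^{\,n-O(\log^2n)}=\frac{2^n}{n+K_n}\ \le\ E\ \le\ (n+2)2^n .$$
*The same bounds hold for affine-trees.*

*Proof:* All $2^n$ points are charged, and there are at most $E$ internal nodes. Lemma 5 gives $2^n\le nE+K_nE$. The tree in Example 1 gives the upper bound. □

## 4 APPROXIMATE CONDITIONING

We now consider an arbitrary prior $w$, given by an affine-graph, and an arbitrary event $B\ne\Omega$. Our first rule is truncated rejection sampling. A similar reset construction is used for conditional probabilities in Markov decision processes [3].

**Conditioning Rule 1 (CR1)** *Let $R_0$ be the star representing $\mathbf{CH}(B)$. To obtain $R_{i+1}$, take a fresh copy of the graph of $w$ and replace each leaf outside $B$ by the root of $R_i$. Return $R_k$.*

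**Lemma 6 (Restart Lemma)** *If $P(B)\ge p>0$ for all $P\in w$, then $R_k$ is a sound $(1-p)^k$-approximation of $w|B$.*

*Proof:* Since $R_i$ is convex, induction over the nodes of the copy gives
$$R_{i+1}=\{P_B+(1-P(B))\,R: P\in w,\ R\in R_i\}.$$
Taking $R=P_B/P(B)$ shows inductively that $w|B\subseteq R_{i+1}$.

For the other inclusion, let $R=(1-\theta)\pi+\theta\nu$ with $\pi\in w|B$ and $\nu\in\mathbf{CH}(B)$. The resulting member of $R_{i+1}$ puts weight at most $(1-p)\theta$ on $\nu$. The remainder is a mixture of $P_B/P(B)$ and $\pi$, which lies in the convex set $w|B$. □

The star $w_\delta$ has only one leaf outside $B$, so CR1 returns a tree. If $\sum\delta_i\le1$, a tree of size $(n+2)\lceil\log(1/\varepsilon)\rceil+n+1$ is thus a sound $\varepsilon$-approximation of $\Pi_\delta$. In particular, error $2^{-n}$ costs $O(n^2)$ branches, while error zero generically costs nearly $2^n$.

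CR1 is inefficient when $p$ is small, and it gives no guarantee when some member of $w$ has $P(B)=0$. We therefore replace the prior by one that has the same posterior and makes $B$ likely.

A *choice node* has the interval $[0,1]$ on every branch. A *chance node* has a single number on every branch. A graph is *plain* if each internal node is a choice node or a two-branch chance node with positive weights.

**Lemma 7 (Plain Form Lemma)** *An affine-graph with rational endpoints can be converted in polynomial time into a plain one that represents the same world.*

*Proof:* We replace each internal node separately. Let it have $m$ branches, and let $N$ be a common denominator of its endpoints. Write $q_j=l_j+y_j/N$. The constraints become $0\le y_j\le k_j$ and $\sum y_j=C$, with integers $k_j$ and $C$. The extreme solutions $y$ are integral.

Split each $k_j>0$ into pieces as follows. Choose $a$ with $2^a\le k_j+1<2^{a+1}$. Take the pieces $1,2,\dots,2^{a-1}$, together with the powers of two in the binary expansion of $k_j-2^a+1$. Their subset sums are exactly $0,\dots,k_j$, and no power occurs more than twice. List the pieces of all children as $e_1\le\dots\le e_p$, and let $j(i)$ be the child that owns $e_i$.

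Call $(r,R)$ *live* if $C-R$ is a subset sum of the first $r$ pieces and $R$ is a subset sum of the others. For $r<p$, such an $R$ is a multiple of $e_{r+1}$ and satisfies $0\le C-R<4m\,e_{r+1}$. So there are at most $4m$ candidates for each $r$. The live ones are found by a forward and a backward pass.

For each live pair with $R>0$, create a choice node with up to two options:

- the node $(r+1,R)$, if that pair is live;
- if $(r+1,R-e_{r+1})$ is live, a chance node with weight $e_{r+1}/R$ on child $j(r+1)$ and the remaining weight, if any, on that pair.

By backward induction, $(r,R)$ represents the convex hull of the worlds $\sum_{i\in I}(e_i/R)\,w_{j(i)}$, where $I$ ranges over the sets of later pieces with total $R$.

Replace the original node by a chance node with weights $l_j$ on the children and $C/N$ on $(0,C)$, omitting zero weights. The children are convex and every extreme $y$ is integral, so the world is unchanged. Finally, rewrite all chance nodes as chains of two-branch chance nodes. □

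Take a plain graph for $w$ with $V$ nodes and all chance weights at least $2^{-\beta}$, where $\beta\ge1$. Put $\gamma=1+1/(2V)$. For $x\in[0,1]$, let $\langle x\rangle$ be the least member of $\{0\}\cup\{\gamma^{-i}:i\ge0\}$ that is at least $x$. Each node *produces* pairs $(P,a)$, consisting of a distribution and a *label*:

- A leaf produces its state, with label $1$ if the state is in $B$ and $0$ otherwise.
- A choice node produces everything that its children produce.
- A chance node with weights $\alpha',\alpha''$ produces $(\alpha'P'+\alpha''P'',\ \langle\alpha'a'+\alpha''a''\rangle)$ for all pairs $(P',a')$ and $(P'',a'')$ produced by its two children.

The second rule computes only the labels. Fix a state $\bot\notin B$.

**Conditioning Rule 2 (CR2)** *For each node $v$ and each positive label $a$ that it produces, create a node $(v,a)$ as follows.*

- *If $v$ is a leaf, $(v,1)$ is the same leaf.*
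- *If $v$ is a choice node, $(v,a)$ is a choice among the existing nodes $(v',a)$ with $v'$ a child of $v$.*
- *If $v$ is a chance node with children $v',v''$, then $(v,a)$ is a choice with one option for each pair of their labels satisfying $\langle\alpha'a'+\alpha''a''\rangle=a$. The option is a chance node with weight $\alpha'a'/a$ on $(v',a')$, weight $\alpha''a''/a$ on $(v'',a'')$, and the remainder on $\bot$. Zero weights are omitted.*

*Add a new root that chooses among all nodes $(\mathrm{root},a)$. Apply CR1 to this graph with $k=\lceil\log(1/\varepsilon)\rceil$.*

**Theorem 3 (The Approximate Conditioning Theorem)** *Let a rational affine-graph for $w$ and an event $B$ have total encoding length $L$, with $w|B\neq\emptyset$, and let $0<\varepsilon\le1/2$. Then CR2 returns an affine-graph of size $L^{O(1)}\log(1/\varepsilon)$ that is a sound $\varepsilon$-approximation of $w|B$. It runs in time polynomial in $L$ and $\log(1/\varepsilon)$.*

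*Proof:* By induction, the world of each plain node is the convex hull of the distributions it produces. A pair produced at height $d$ satisfies
$$P(B)\le a\le\gamma^dP(B)\le2P(B).$$
A positive $P(B)$ is at least $2^{-\beta V}$. So there are $O(\beta V^2)$ labels, each of polynomial length, and the new graph is built in polynomial time.

A second induction shows that $(v,a)$ represents the convex hull of the distributions
$$P_B/a+\big(1-P(B)/a\big)\,\bot,\qquad (P,a)\text{ produced by }v.$$
At a chance node this holds because the parts on $B$ add up to $(\alpha'P'_B+\alpha''P''_B)/a$. A child with label zero contributes nothing on $B$. The weight on $\bot$ is nonnegative because labels are rounded up.

Each displayed distribution gives $B$ probability at least $1/2$ and has the same posterior as $P$. Conditioning commutes with convex hulls. Hence the new root has posterior exactly $w|B$, and Lemma 6 applies with $p=1/2$. □

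## 5 COMPUTING THE POSTERIOR EXPECTED UTILITY

Give state $0$ utility zero and state $i$ utility $f_i$. The upper expected utility of $\Pi_\delta$ is
$$H_\delta(f)=\max_{S\in\{0,1\}^n}\frac{\sum_i\delta_iS_if_i}{1+\sum_i\delta_iS_i}.$$
One might try to compile this function into an *input-convex network* [1, 9] in place of a tree. Each neuron of such a network takes the maximum of two *pre-activations*. A pre-activation is an affine function of $f$ plus a nonnegative combination of earlier neurons, and the output has the same form. Weights are arbitrary reals, and depth and fan-in are unrestricted.

**Theorem 4 (Network Lower Bound)** *Suppose that an input-convex network with $N$ neurons computes $H_\delta$ exactly on $\mathbb R^n$. If $\delta$ has distinct subset sums, then $N\ge(2^n-1)/3^{n/2}$. If $\delta$ is generic, then*
$$N\ge\frac{2^n-n^2}{2n^2+2n}.$$

*Proof:* Scaling the input by $r$, dividing by $r$ and letting $r\to\infty$ removes all constant terms. Every quantity in the network is then the support function of a polytope in $\mathbb R^n$. A neuron corresponds to the convex hull of two polytopes. A pre-activation corresponds to a sum $x_0+\sum a_jw_j$ with $a_j>0$.

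Identify $x\in\mathbb R^n$ with the signed measure having $P(i)=x_i$ and $P(0)=1-\sum x_i$. The output polytope is then $\Pi_\delta$. Section 2.2 never uses nonnegativity of $P$, so its notions apply.

If a hull is tight at $S$, one of its two children is tight at $S$ with the same value of $t$. If a sum is tight at $S$, all its summands are tight at $S$, and its value of $t$ is a fixed affine function of theirs.

In the proof of Theorem 1, a sum therefore needs no deletion and a neuron needs at most one. This gives the first bound. In the charging argument, a neuron receives at most $2n$ points by Lemma 4(a), and a sum receives at most $n^2$ by Lemma 4(b). Hence $2^n\le2nN+(2N+1)n^2$. □

The formula for $H_\delta$ gives a network with $2^n-1$ neurons, so the second bound is tight up to a factor $O(n^2)$. The cube itself needs at most $n$ neurons. A projective transformation can thus raise input-convex complexity from linear to almost the number of vertices.

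## 6 Related Work and Future Research

Affine-trees are due to Ha and Haddawy [8], and the underlying operator is studied further by Ha, Doan, Vu and Haddawy [7]. Jaffray [11] and Chrisman [5] discuss the information lost when lower probabilities are conditioned. That loss comes from a lack of expressiveness. Our bounds apply to a language that can express every polytope. The set $\Pi_\delta$ is a density-ratio class in the sense of DeRobertis and Hartigan [6].

The closest lower bounds come from circuit complexity.

- Hertrich and Loho [9] bound input-convex networks by extension complexity. That method gives only a linear bound for $\Pi_\delta$, which has $2n$ facets.
- Hertrich and Stargalla [10] prove exponential bounds for polytopes of small extension complexity, including $2^{\Omega(k)}$ for the Birkhoff polytope with $k^2$ facets. In Theorem 4 the exponent is linear in the number of facets, where theirs is its square root, and our generic bound is tight up to a polynomial factor. Unlike theirs, our polytopes are not 0/1 polytopes.
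- Black, Hertrich, Kober, Loho and Stargalla construct polytopes with short inequality descriptions for which every exact rational ReLU network needs exponentially many *bits*. We know this result through [12, Section 8], which notes that it does not bound the number of gates when real constants are allowed. Our bounds count branches and neurons with arbitrary real constants, but do not allow subtraction.

Theorem 2 must in addition handle interval nodes of unbounded width, which are not gates in these models. This is the purpose of Lemma 5.

Several of our tools are borrowed. The $3^n$ count in Theorem 1 is the elementary bound for uniquely decodable code pairs, which were connected to subset sums in [2]. The carries in Lemma 7 resemble those in circuits for weighted threshold functions [4]. The rounding in CR2 is the usual geometric rounding of approximation schemes.

Two questions remain open. The first is whether the factor $2^{O(\log^2n)}$ in Theorem 2 can be made polynomial. The second is whether Theorem 3 holds without shared subtrees. Unfolding CR1 on a tree of size $E$ gives a tree of size at most $(k+|B|)E^k$. This is polynomial when $\varepsilon$ and the lower probability of $B$ are bounded away from zero, but we have no polynomial bound for trees in general.
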